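# Folding Finite Terms to Mutually Recursive Program Schemes without Nested Calls in Randomized Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the recovery of a recursive program scheme from finite unfoldings. The unknown scheme may use arbitrary mutual recursion and any number of parameters, but no nested calls. Suppose that it has size at most $n$ and that the given terms are complete down to depth $3n^2$. We show that a scheme generating the same infinite trees can then be found, with high probability, in time polynomial in the size of the given terms. The depth is optimal up to a constant factor, even for algorithms with unlimited time. If nested calls are admitted, exponential depth is necessary. The scheme we construct need not be minimal.

**Index Terms**—Folding, Inductive Program Synthesis, Mutual Recursion, Recursive Program Schemes.

## I. INTRODUCTION

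In Summers' approach to program synthesis [2], examples are first turned into a finite term, which is then folded into a recursive program. Kitzelmann, Schmid, Mühlpfordt and Wysotzki [1] developed the second step for recursive program schemes (RPSs) over arbitrary signatures; see also [3]. Their main theorem [1, Theorem 4] characterizes when a set of terms is explained by an RPS that has neither nested calls nor mutual recursion. Their procedure backtracks, and they give no bound on its running time. They also do not say how far a program must be unfolded before the induced scheme is guaranteed to generalize correctly.

Our main result, Theorem 4 below, goes further in three respects. First, mutual recursion is allowed, which strictly enlarges the class of trees. Second, the running time is polynomial in the size of the input. Third, if the input comes from a scheme of size at most $n$ and is complete to depth $3n^2$, then the induced scheme generates the same infinite trees. No method can achieve this with depth $o(n^2)$.

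The result has limits. The algorithm is randomized. Nested calls remain excluded, and Lemma 3 shows that a polynomial depth bound is impossible with them. For tree recursion, a complete input is itself exponentially large in $n$. The guarantee concerns the instantiations that produced the input. We claim neither minimality of the output nor the substitution uniqueness considered in [1].

For finite automata, identification from complete samples goes back to Trakhtenbrot and Barzdin [4]. If positions are read backwards, the parameters of a scheme act as states of a top-down tree transducer, and its control structure acts as a regular look-ahead. Lemay, Maneth and Niehren [5] learn such transducers without look-ahead, and Bianchini and Puppis [6] minimize related streaming transducers. In our problem the control structure is hidden. We show that the input always has enough nodes to pay for a search through its relevant parts.

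Our algebraic tools are known. We use Hankel matrices as in [7], division rings for equivalence problems as in [8], [9], the divisibility of block ranks as in [11], and matrix evaluation of noncommutative polynomials as in [12]. Representing parameters by subterms of the input follows [1], [5].

## II. BASIC TERMINOLOGY

### A. Terms and Schemes

**Terms.** Let $\Sigma$ be a finite signature with maximal arity $k$, and let $\Delta=\{1,\dots,k\}$. Positions are words over $\Delta$, and $\varepsilon$ is the empty word. The subtree of $t$ at position $u$ is written $t/u$.

**Schemes.** An RPS $S$ consists of equations $G_i(\bar x)=b_i$ and a main program. Unless stated otherwise we assume:

- No call occurs inside an argument of a call.
- The main program and every body contain a call.
- Every body has a symbol of $\Sigma$ at its root.

The equations may call one another in any pattern, and parameter lists may be empty. The *size* of $S$ is the number of occurrences of symbols, function names and variables in its main program, heads and bodies.

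An *instantiation* $\beta$ assigns ground terms to the variables of the main program. These terms may be arbitrarily large and do not count towards the size. Unfolding forever gives an infinite tree $T(S,\beta)$.

**Nodes.** We consider finitely many instantiations $\beta_e$ together and write $T$ for the forest of the trees $T(S,\beta_e)$. A *node* is a word $u=e\,a_1\cdots a_i$ with all $a_j\in\Delta$. Its *depth* is $|u|=i$. It is a *spine node* if $T/u$ exists and is infinite, and a *side node* if $T/u$ exists and is finite.

### B. Control Automata

An *automaton* is a finite deterministic automaton over $\Delta$ with an initial state and a partial transition function. For a state $q$, let $L_q$ be the set of nodes $e\,a_1\cdots a_i$ such that $a_1\cdots a_i$ leads to $q$.

The *control automaton* of $S$ has as states the positions in the bodies and the main program that carry a symbol of $\Sigma$ and have a call below them. A state has the variables of its equation, or of the main program. Its $a$-th child is of one of three kinds:

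1. It is a state. This gives an $a$-transition with the identity substitution.
2. It is a call $G(\bar s)$. This gives an $a$-transition to the root of the body of $G$, with substitution $\bar s$.
3. It contains no call. We call it a *side term*.

The initial state is the root of the main program. If the main program is itself a call, we start at the root of the called body. We discard unreachable states.

If $S$ has size at most $n$, there are at most $n$ states and $n$ transitions, and each state has fewer than $n$ variables. The spine nodes are exactly the nodes that the automaton can read. At a spine node $u\in L_q$, each variable $x$ of $q$ has a ground value $x(u)$.

A variable is *live* at $q$ if it occurs in a side term of $q$, or in the term substituted for a live variable of a successor of $q$. Other variables do not affect $T$, and we delete them.

**Lemma 1 (Visibility)** Let $S$ have size at most $n$. For every live variable $x$ of a state $q$ there is a word $w(q,x)$ of length at most $n^2$ such that $T/u\,w(q,x)=x(u)$ for all $u\in L_q$.

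**Proof:** Follow $x$ through arguments of calls until it reaches a side term, using as few calls as possible. No parameter of a head is entered twice, so the route has at most $n$ segments, each within one body or the main program.

In segment $j$, let $y_j$ be the path to the call or side term, and let $v_j$ be the position of the variable within the argument or side term. Then $|y_j|+|v_j|\le n$. If there are $r$ segments, take $w(q,x)=y_1\cdots y_r\,v_r\cdots v_1$. ∎

### C. Terms as Polynomials

Let $R$ be the ring of rational polynomials in the noncommuting letters $\Delta\cup\Sigma$. We encode ground terms injectively by
$$[f(s_1,\dots,s_r)]=f+\sum_{a=1}^r a\,[s_a].$$
For $P\in R$ and a word $v$, let $\langle P,v\rangle$ be the coefficient of $v$. Let $v^{-1}P$ be the polynomial whose coefficient at a word $\omega$ is $\langle P,v\omega\rangle$. Comparing coefficients gives
$$v^{-1}(PQ)=(v^{-1}P)\,Q+\sum_{v=v'v'',\ v''\ne\varepsilon}\langle P,v'\rangle\;v''^{-1}Q. \tag{1}$$

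For a spine node $u$ with symbol $f$, put
$$F(u)=f+\sum_{a:\ ua\text{ is a side node}}a\,[T/ua].$$
For all other nodes put $F(u)=0$.

**Linear systems.** A *linear system of dimension $D$* consists of columns $z(e)\in R^D$, matrices $M_a\in R^{D\times D}$ and a row $c\in R^D$. Put $z(ua)=M_az(u)$, and write $M_y$ for the product with $z(uy)=M_yz(u)$. The system computes the function $u\mapsto c\,z(u)$.

If $S$ has size at most $n$, then $F$ is computed by a system of dimension $n^2$. Give each state $q$ a block of coordinates. For $u\in L_q$, this block contains $1$ and the polynomials $[x(u)]$, and all other coordinates are zero. The encoding of an instance of a term is a left $R$-linear combination of $1$ and the encodings of the substituted values. This yields $M_a$ and $c$, with entries of degree at most $n$.

**Evaluation.** Let $A$ assign an $s\times s$ matrix to each letter. We write $P(A)$ for the value of $P$, and evaluate matrices over $R$ blockwise. Let $V_i(A)$ be the span of the columns of all $z(u)(A)$ with $|u|\le i$. Let $W_i(A)$ be the span of the rows of all $(cM_y)(A)$ with $|y|\le i$.

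The assignment is *generic* if all its entries are distinct commuting indeterminates. We use Amitsur's theorem: the $\mathbb Q$-algebra generated by generic $s\times s$ matrices is contained in a division ring of $s\times s$ matrices over the field of rational functions [10, Sect. 3.2].

We also use the assignment $B_\delta$ with rows and columns $0,\dots,\delta$. It gives the letter $\xi$ an indeterminate $b_{i,\xi}$ at entry $(i-1,i)$ for $1\le i\le\delta$, and zeros elsewhere. Distinct words of length at most $\delta$ contribute distinct monomials to the first row. Hence $P(B_\delta)\ne0$ for every nonzero $P$ of degree at most $\delta$.

**Lemma 2 (Stabilization)** Consider a linear system of dimension $D$.

(a) For generic $A$ of any size, $V_{D-1}(A)=V_D(A)$ and $W_{D-1}(A)=W_D(A)$.

(b) If $c\,z(u)=0$ whenever $|u|<D$, then $c\,z(u)=0$ for all $u$.

**Proof:** Gaussian elimination in Amitsur's division ring shows that $\dim V_i(A)$ is a multiple of $s$. It is also at most $Ds$. Since $V_{i+1}=V_0+\sum_aM_a(A)V_i$, the increasing sequence $V_0,V_1,\dots$ is constant once two consecutive members agree. If $V_0=0$, it is constant from the start. Otherwise it is constant from index $D-1$ on. The argument for $W_i$ is symmetric.

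Under the assumption of (b), $c(A)$ annihilates $V_{D-1}(A)$ and hence every $V_i(A)$. So each $c\,z(u)$ vanishes at generic matrices of every size, and therefore at every $B_\delta$. It is thus zero. ∎

## III. THE FOLDING PROBLEM

### A. Initial Programs

An *initial tree* is a finite term over $\Sigma$ and an additional constant $\Omega$, with at least one occurrence of $\Omega$. As in [1], $S$ *explains* it with instantiation $\beta$ if it arises from $T(S,\beta)$ by replacing infinite subtrees with $\Omega$. Spine nodes are then recognizable as the nodes whose subterms contain $\Omega$.

An initial tree is *$d$-complete* if no $\Omega$ occurs at depth at most $d$. In that case $F(u)$ can be read off for all $|u|\le d$. Below depth $d$, the unfolding may be arbitrarily incomplete. Unfolding all calls $d+1$ times and replacing the remaining calls with $\Omega$ always gives a $d$-complete tree.

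### B. The Role of the Restrictions

For uninterpreted symbols, excluding mutual recursion is a real restriction. Consider $G_1=f(G_1,G_2)$ and $G_2=g(G_1,G_2)$. In the generated tree, every left child carries $f$ and every right child carries $g$.

A scheme without mutual recursion has a reachable equation that calls only itself. Below a call of that equation, every infinite path meets the root symbol of its body infinitely often. This cannot hold for both of the paths $11\cdots$ and $22\cdots$.

**Lemma 3 (Necessary Depth)** For every $r\ge1$ there are two schemes of size $O(r)$ that generate different trees but explain a common $r^2$-complete initial tree. If nested calls are allowed, $r^2$ can be replaced by $2^r-1$.

**Proof:** Let $a,b$ be constants and $g$ a unary symbol. Compare
$$G(x_1,\dots,x_r)=f\bigl(x_1,\;g^r(G(x_2,\dots,x_r,b))\bigr),$$
called as $G(a,\dots,a)$, with $H=f(a,g^r(H))$. The trees first differ in the side term of the spine node at depth $r(r+1)$. Replace that node with $\Omega$.

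With nested calls, let $H_0(x)=g(x)$, $H_{i+1}(x)=g(H_i(H_i(x)))$ and $J=h(J)$. The tree of $H_r(J)$ begins with at least $2^r$ symbols $g$ and later contains $h$. Compare it with $G=g(G)$. ∎

### C. The Synthesis Problem

**Definition 1 (Exact Folding)** The input is an integer $n\ge4$ and a nonempty finite set $T_{init}=\{t_e\}$ of $3n^2$-complete initial trees, of total size $N$. Suppose that a scheme $S$ of size at most $n$ explains each $t_e$ with an instantiation $\beta_e$. The task is to find a scheme $S'$ and instantiations $\beta'_e$ with $T(S',\beta'_e)=T(S,\beta_e)$ for all $e$.

If no bound $n$ is known, take the largest one for which the trees are $3n^2$-complete. Note that $N\ge3n^2$.

By Lemma 1, every live initial value is a subterm of some $t_e$. Hence the entries of $z(u)$ have degree at most $N+n|u|$, and
$$\deg F(u)\le N+n(|u|+1). \tag{2}$$
Every state is reached at depth less than $n$. So Lemma 1 also shows that all symbols of the reduced control automaton occur in $T_{init}$. We may therefore take $\Sigma$ to be the set of symbols in the input.

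## IV. A SIMPLE EXAMPLE

Let $a$ be a constant, and consider the tree
$$p(s_0,p(s_1,p(s_2,\dots))),\qquad s_i=\begin{cases}f^i(a)&i\text{ even},\\ g^i(a)&i\text{ odd}.\end{cases}$$
All spine nodes carry the same symbol, so the shape of the tree suggests a loop with one state.

Such a loop cannot generate the tree. Its side terms would be $s\sigma^i\beta$ for a fixed term $s$ and a fixed substitution $\sigma$. If every $s\sigma^i$ is a variable, there are only finitely many different side terms. Otherwise their root symbol is eventually constant.

So we try a loop with two states and use subterms at fixed relative positions as parameters. At the $i$-th spine node, position $1$ holds $s_i$ and position $21$ holds $s_{i+1}$. The next node also needs $s_{i+2}$, which is $f(f(s_i))$ in the even state and $g(g(s_i))$ in the odd state. This gives
$$G_0(x_1,x_{21})=p\bigl(x_1,\,G_1(x_{21},f(f(x_1)))\bigr),$$
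$$G_1(x_1,x_{21})=p\bigl(x_1,\,G_0(x_{21},g(g(x_1)))\bigr),$$
called as $G_0(a,g(a))$.

In general we must list possible control structures, check proposed identities at all depths, and choose parameters. These are the three parts of the next section.

## V. INDUCING THE SUBPROGRAMS

Throughout this section, the input and the scheme $S$ are as in Definition 1.

### A. Control Structures

There can be too many automata with $n$ states to try them all. We instead consider one route through the strongly connected components at a time.

**Definition 2 (Chain)** A *chain* is an automaton with at most $n$ states and $n$ transitions whose strongly connected components can be ordered as $C_1,\dots,C_r$ so that:

- the initial state lies in $C_1$;
- exactly one transition leads from $C_i$ to $C_{i+1}$ for each $i<r$;
- there are no other transitions between components.

A chain is *true* if it consists of components of the control automaton of $S$, beginning with the initial one, joined by transitions of that automaton.

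The *entry* of a component is the initial state or the target of its incoming transition. The *excess* of a chain or a component is its number of transitions, minus its number of states, plus one. The excess of a chain is the sum of the excesses of its components.

**Lemma 4 (Excess)** A true chain of excess $b$ satisfies $n^b\le N$.

**Proof:** Consider a component with $m_i$ transitions and excess $b_i\ge1$. Choose a spanning tree directed away from its entry. For each of the $b_i$ transitions outside the tree, form a closed walk: follow the tree to that transition, take it, and return to the entry by a shortest path.

These walks have length at most $2m_i$ and return to the entry only at their ends. They are distinct, because their first transitions outside the tree differ. Different sequences of them therefore give different walks.

There are at least $n^{b_i}$ sequences of at most $n$ such walks. For $b_i=1$ there are $n+1$. For $2\le b_i\le n$ there are at least $b_i^{\,n}\ge n^{b_i}$, because $(\ln b_i)/b_i\ge(\ln n)/n$ when $n\ge4$.

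Fix a simple path from the initial state through all entries. At each entry of a component with positive excess, insert one of its sequences. This produces at least $n^b$ different walks, each of length at most $n+2n\sum_im_i\le3n^2$. By determinism their labels are different. All these labels are spine positions in each initial tree. ∎

**Method.** We enumerate the unlabeled graphs of chains whose excess $b$ satisfies $n^b\le N$. We then read the labels of their transitions from the input.

**Theorem 1 (Control Theorem)** A list $\mathcal C$ of chains containing every true chain, up to isomorphism, can be computed in time polynomial in $N$.

**Proof:** Take a spanning tree of a chain of excess $b$, directed away from the initial state. At most one state has no outgoing transition. Every other leaf of the tree is the source of a transition outside the tree. So there are at most $b+1$ leaves.

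The tree can thus be built by attaching $b+1$ paths, possibly empty, each specified by its starting state and its length. The remaining $b$ transitions are specified by their endpoints. For each $b$ with $n^b\le N$, this gives at most $n^{4b+2}\le n^2N^4$ graphs to enumerate.

For each graph that has the form of a chain, compute a walk from the initial state that uses every transition. Treat the components in order and always take a shortest route to the next unused transition. The walk has length at most $n^2$.

Now try every spine position of that length in one fixed initial tree as the label of the walk. Keep the result if repeated transitions receive equal labels and the automaton is deterministic. By Lemma 4, the graph of every true chain is enumerated. The label of its walk is a spine position of the input, so the chain is found. ∎

### B. Identities beyond the Input

Agreement of two subterms throughout the input does not by itself show that they agree at all depths. We decide such questions about the infinite forest $T$ directly.

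**Definition 3 (Observation)** An *observation* is a function
$$\psi(u)=\alpha_0+\sum_j\alpha_j\,v_j^{-1}F(uy_j),$$
given by finitely many integers $\alpha_j$, words $y_j$ over $\Delta$, and words $v_j$ over $\Delta\cup\Sigma$.

**Method.** We evaluate the input at random matrices and extend the resulting values to all nodes by linear algebra. Interpolation then gives the values at matrices of our choice.

We use the Schwartz–Zippel lemma [13]: a nonzero commutative polynomial of degree $d$ vanishes with probability at most $d/\mu$ when its variables are chosen independently and uniformly from sets of size $\mu$. All computations are exact over $\mathbb Q$.

**Lemma 5 (Extrapolation)** Choose the entries of an assignment $A$ of $s\times s$ matrices independently and uniformly from sets of $\mu$ integers. In time polynomial in $N$, $s$ and the bit length of $A$, we can compute rational matrices $H_\varepsilon$, $C_a$ and $I_e$ such that
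$$F(e\,a_1\cdots a_i)(A)=H_\varepsilon\,C_{a_i}\cdots C_{a_1}I_e\quad\text{for all nodes}, \tag{3}$$
except with probability at most $2n^2s(N+n^3)/\mu$.

**Proof:** Let $D=n^2$, and consider the unknown linear system of dimension $D$ that computes $F$. The generic dimension of $V_{D-1}$ is witnessed by a minor of degree at most $Ds(N+nD)$. The same holds for $W_{D-1}$. Outside the stated probability, both minors are nonzero at $A$.

Specialization cannot increase a rank. So Lemma 2(a) gives $V_{D-1}(A)=V_D(A)$ and $W_{D-1}(A)=W_D(A)$.

Let $U$ be the set of spine nodes of depth less than $D$. Let $Z$ have the block columns $z(u)(A)$ for $u\in U$. Let $O$ have the block rows $(cM_y)(A)$ for $|y|<D$. The second equality shows that $\ker O$ is invariant under every $M_a(A)$.

The matrices $H=OZ$ and $H'_a=OM_a(A)Z$ have the blocks $F(uy)(A)$ and $F(uay)(A)$, respectively. These are known from the input, because the nodes have depth less than $2D$. We need only store rows whose index $y$ is a suffix of a spine position in the input, since all other rows are zero. There are at most $N^2$ such indices.

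Since $V_{D-1}(A)=V_D(A)$, the equations $H'_a=HC_a$ have solutions. Compute any solutions. Then $M_a(A)Z$ and $ZC_a$ agree modulo $\ker O$.

Let $I_e$ select the block column of the root $e$. By induction on $i$, using the invariance of $\ker O$, the matrices $z(e\,a_1\cdots a_i)(A)$ and $ZC_{a_i}\cdots C_{a_1}I_e$ agree modulo $\ker O$. Multiply both by $c(A)$, which is a block row of $O$. This gives (3), where $H_\varepsilon$ is the block row of $H$ with index $\varepsilon$. ∎

**Theorem 2 (Testing Theorem)** Given an automaton $\mathcal A$, a state $q$, an observation $\psi$ and $\eta>0$, we can decide whether $\psi$ vanishes on all of $L_q$, with error probability at most $\eta$. The time is polynomial in $N$, the sizes of $\mathcal A$ and $\psi$, and $\log(1/\eta)$.

**Proof:** *Bounding the depth.* Let $Y$ be the set of all suffixes of the $v_j$, including $\varepsilon$. Form a vector with one block for each state of $\mathcal A$. In the block of the state reached by $u$, place $1$ and the vectors $v^{-1}z(u)$ for $v\in Y$. Put zeros elsewhere.

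By (1), this vector is updated by left multiplication with matrices over $R$. Also by (1), the function that equals $\psi$ on $L_q$ and zero elsewhere is a left-linear function of it. We thus have a linear system of dimension
$$K=|\mathcal A|\,(1+n^2|Y|),$$
where $|\mathcal A|$ is the number of states. By Lemma 2(b), it suffices to consider nodes of depth less than $K$.

*Combining the nodes.* Give the node $u=e\,a_1\cdots a_i$ the weight $\rho(u)=\rho_e\,\rho_{1,a_1}\cdots\rho_{i,a_i}$, a monomial in commuting indeterminates. Different nodes have different weights. Put
$$\Psi=\sum_{u\in L_q,\ |u|<K}\rho(u)\,\psi(u),\qquad X_j=\sum_{u\in L_q,\ |u|<K}\rho(u)\,F(uy_j).$$
By (2), their degrees in the noncommuting letters are at most $\delta=N+n(K+\max_j|y_j|)$.

Thus $\psi$ vanishes on $L_q$ if and only if $\Psi(B_\delta)=0$. The entries of $\Psi(B_\delta)$ are commutative polynomials of degree at most $K+\delta$. Substitute random integers from $\{1,\dots,\mu\}$ for the $\rho$'s and the indeterminates of $B_\delta$, and call the resulting assignment $B$. A nonzero matrix becomes zero with probability at most $(K+\delta)/\mu$.

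It remains to compute $\Psi(B)$. The contribution of $\alpha_0$ is a sum of weights of paths in $\mathcal A$, which dynamic programming provides. For the other terms we need $(v_j^{-1}X_j)(B)$.

*Removing a prefix.* Write $v_j=\xi_1\cdots\xi_l$. Define an assignment $A_0$ with block rows and columns $0,\dots,l$. The matrix of a letter $\xi$ has an identity block at $(i-1,i)$ whenever $\xi=\xi_i$, the block $B(\xi)$ at $(l,l)$, and zeros elsewhere. A product of these matrices gets from block $0$ to block $l$ only by first reading $v_j$. Hence block $(0,l)$ of $X_j(A_0)$ equals $(v_j^{-1}X_j)(B)$.

*Interpolating.* Choose an assignment $A_1$ of the same size, with random entries from $\{1,\dots,\mu\}$. For each $\tau=1,\dots,\delta+1$, Lemma 5 applies to $A=A_0+\tau A_1$.

Given (3), we compute $X_j(A)$ by dynamic programming. For each depth $i<K$ and each state of $\mathcal A$, keep the sum of $\rho(u)C_{a_i}\cdots C_{a_1}I_e$ over the nodes of that depth leading to that state. Add the sums for $q$, and apply the matrices for $y_j$ and then $H_\varepsilon$.

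The entries of $X_j(A_0+\tau A_1)$ are polynomials in $\tau$ of degree at most $\delta$. Interpolation therefore gives $X_j(A_0)$.

All dimensions and degrees are polynomially bounded. By a union bound, it suffices to take for $\mu$ a power of two exceeding a fixed polynomial divided by $\eta$. All rational numbers then have polynomial bit length. ∎

### C. Parameters and Substitution Terms

For a word $w$ over $\Delta$, put
$$\varphi_w(u)=\sum_{w=yv,\ v\ne\varepsilon}v^{-1}F(uy).$$
If $u$ is a spine node, this equals $[T/uw]$ when $uw$ is a side node, and zero otherwise. Indeed, only the last spine node on the way to $uw$ can contribute.

Theorem 2 can therefore check each of the following conditions for all $u\in L_q$. In the last three, we assume that $L_q$ consists of spine nodes.

| Condition | Observation that must vanish |
|---|---|
| $u$ is a spine node with symbol $f$ | $f^{-1}F(u)-1$ |
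| $ua$ is a spine node | $\sum_{g\in\Sigma}g^{-1}F(ua)-1$ |
| $ua$ is not a spine node | $\sum_{g\in\Sigma}g^{-1}F(ua)$ |
| $uw$ is a side node | $\sum_{g\in\Sigma}g^{-1}\varphi_w(u)-1$ |
| $uw$ is a side node with symbol $g$ | $g^{-1}\varphi_w(u)-1$ |
| $T/uw'=T/uw$, given that $uw$ is a side node | $\varphi_{w'}(u)-\varphi_w(u)$ |

A chain is *uniform* if, for each state $q$, all members of $L_q$ are spine nodes with the same symbol $f_q$ and the same set $\Delta_q$ of spine children. In a uniform chain, a *candidate* at $q$ is a word $w$ of length at most $n^2$ such that $uw$ is a side node for every $u\in L_q$.

Let $P$ be a set of candidates at $q$. A term $s$ in the variables $x_w$, $w\in P$, *expresses* a word $w'$ at $q$ if its height is at most $n$ and
$$T/uw'=s[x_w\leftarrow T/uw]\quad\text{for all }u\in L_q.$$

**Method.** We start with all candidates and delete those whose values cannot be supplied by a calling state.

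**Definition 4 (Valid Chain)** A family $(P_q)$ of sets of candidates is *closed* if, for every transition $p\xrightarrow{a}q$ and every $w\in P_q$, some term over $P_p$ expresses $aw$ at $p$. Unions of closed families are closed, so there is a greatest one. Its members are the *parameters*, and we write $P_q$ for them from now on.

A uniform chain is *valid* if, at every state $q$, each child index of $f_q$ outside $\Delta_q$ is expressed by a term over $P_q$.

Appending components to a chain, while keeping it uniform, does not change the parameters of the old states. Their sets $L_q$ are unchanged. A closed family restricts to a closed family on the old states. Conversely, a closed family on the old states extends by empty sets.

**Theorem 3 (Parameter Theorem)** Validity of a chain can be decided in polynomial time with polynomially many tests of Theorem 2. For a valid chain, the procedure also returns the parameters and all terms required by Definition 4. Every true chain is valid.

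**Proof:** For each state $q$, choose a node $u_q\in L_q$ of depth less than $n$. Reject the chain if some $u_q$ is not a spine node. Otherwise read $f_q$ and $\Delta_q$ at $u_q$, and test uniformity. Every candidate at $q$ is a position below $u_q$ in the input, so there are at most $N$ words to test.

A word $w'$ is expressed over $P$ by a term of height at most $h$ exactly if one of the following holds:

1. For some $w\in P$, we have $T/uw'=T/uw$ throughout $L_q$.
2. All nodes $uw'$ with $u\in L_q$ are side nodes with the same symbol $g$. Moreover, $g$ is a constant, or $h>0$ and every child $w'a$ is expressed with height at most $h-1$.

We start this recursion only for $|w'|\le n^2+1$. If $u_qw'$ is not a side node, it fails at once. Otherwise the whole subtree at $u_qw'$ is in the input, and the recursion stays within it. It therefore makes $O(N^2)$ tests and produces a term of size at most $N$.

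Repeatedly delete candidates that violate closedness. After at most $nN$ deletions, this gives the greatest closed family. Then check the remaining condition of validity.

Now consider a true chain. Each of its sets $L_q$ is contained in the corresponding set for the control automaton, so the chain is uniform. The words $w(q,x)$ of Lemma 1 are candidates.

These words form a closed family. If $p\xrightarrow{a}q$ has substitution $\sigma$, then $a\,w(q,x)$ is expressed at $p$ by $\sigma(x)$, with each variable $x'$ renamed to $x_{w(p,x')}$. Hence all these words are parameters. The side terms of $q$, renamed in the same way, express its side children. ∎

## VI. INDUCING AN RPS

An *exit* of a uniform chain is a pair $(q,a)$ such that $q$ lies in the last component, $a\in\Delta_q$, and the chain has no $a$-transition at $q$.

A chain in $\mathcal C$ is *solvable* if it is valid and, for each exit, some solvable chain in $\mathcal C$ extends it by one component entered through that exit. This recursion is well founded, because chains have at most $n$ states.

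**Theorem 4 (Exact Folding)** There is a randomized algorithm with the following properties. It receives $n\ge4$, an error bound $\eta>0$, and a nonempty set of $3n^2$-complete initial trees $t_e$ of total size $N$. It runs in time polynomial in $N$ and $\log(1/\eta)$. It either reports failure or returns a scheme $S'$ without nested calls and instantiations $\beta'_e$ that explain the trees.

Suppose that a scheme $S$ as in Section II-A, of size at most $n$ and with arbitrary mutual recursion, explains the trees with instantiations $\beta_e$. Then, with probability at least $1-\eta$, the algorithm succeeds and
$$T(S',\beta'_e)=T(S,\beta_e)\quad\text{for all }e.$$

For $\eta<1/2$, no algorithm has this guarantee with a depth $o(n^2)$ in place of $3n^2$.

**Proof:** Assume first that $S$ exists and that all tests answer correctly. Compute $\mathcal C$ by Theorem 1 and determine its valid chains by Theorem 3. Then determine the solvable chains in order of decreasing number of states. Whether one chain extends another is decided by following equally labeled transitions from their initial states.

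*Existence.* Every true chain is in $\mathcal C$ and is valid. Each of its exits is a transition of the control automaton that leaves the last component. Appending the component entered by this transition gives another true chain. By downward induction on the number of states, all true chains are solvable. In particular, some chain with a single component is solvable.

*Construction.* Choose any solvable chain with a single component. For each of its exits choose a solvable extension, and continue in the same way. An extension determines both the chain it extends and the exit it uses. Hence no chain is chosen twice, and at most $|\mathcal C|$ chains are chosen.

For each chosen chain $\gamma$ and each state $q$ of its last component, introduce an equation
$$G_{\gamma,q}\bigl((x_w)_{w\in P_q}\bigr)=f_q(s_1,\dots,s_r).$$
For $a\notin\Delta_q$, let $s_a$ be a term expressing $a$ at $q$.

For $a\in\Delta_q$, let $\gamma'$ be $\gamma$ if $\gamma$ has an $a$-transition at $q$, and the extension chosen for $(q,a)$ otherwise. Let $q'$ be the target of that transition in $\gamma'$. Then $s_a$ is the call of $G_{\gamma',q'}$ whose argument for $w\in P_{q'}$ is a term expressing $aw$ at $q$. These terms exist by closedness in $\gamma'$. They use only the variables in the head, because $P_q$ is the same in $\gamma$ and $\gamma'$.

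The main program calls the equation of the initial state on its variables $x_w$. We put $\beta'_e(x_w)=t_e/w$. The resulting scheme has polynomial size and no nested calls.

*Correctness.* We claim that the unfolding of $S'$ has, at every spine node $u$ of $T$, a call
$$G_{\gamma,q}\bigl((T/uw)_{w\in P_q}\bigr)\quad\text{with }u\in L_q\text{ in }\gamma.$$
This holds at the roots. Suppose it holds at $u$. By uniformity, unfolding the call produces the symbol of $T$ at $u$ and places calls at exactly its spine children. By the definition of expressing, it produces the correct side subtrees. For the same reason, the call at a spine child $ua$ receives the arguments $T/uaw$.

The claim follows by induction on depth, and with it the equality of the infinite trees.

*Cost and error.* The number of tests is bounded by a fixed polynomial in $N$. Run each with fresh randomness and with error bound $\eta$ divided by this polynomial. All answers are then correct with probability at least $1-\eta$, and the total time is polynomial.

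On an arbitrary input, report failure if a step cannot be carried out or this time bound is exceeded. Before returning $S'$, unfold it along the given trees and check that it explains them, reporting failure if it does not. This check takes polynomial time when argument terms are stored with sharing.

Finally, the two schemes of Lemma 3 admit the same input and require different output trees. No algorithm can be correct for both with probability greater than $1/2$. ∎

## VII. CONCLUSION

Schemes with mutual recursion and without nested calls can be folded exactly in randomized polynomial time, provided the input is complete to a depth quadratic in their size. Up to a constant factor, this is the depth at which the input first determines the generated trees in the worst case.

Two facts make this possible. A chain with many independent cycles forces the input to have correspondingly many nodes. Also, identities between subterms at all depths can be decided from the first quadratically many levels.

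It remains open whether randomization can be removed at this depth, and whether the induced scheme can always be kept polynomial in $n$ within the same time bound.
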